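# Edge-Projection and the Lasserre Hierarchy for the Maximum Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Edge-projection generates cutting planes for the stable set polytope by shrinking the graph repeatedly and lifting an inequality back. We compare these cuts with the Lasserre hierarchy. Call a projection one-sided if some clique meets all the edges it creates; the edge-deletion device of Rossi and Smriglio always yields such projections. We prove that level $r$ satisfies, up to a factor $1+1/r$, every inequality obtained by any number of one-sided projections from a clique inequality or, more generally, from an inequality with non-negative coefficients that is valid for the theta body. For the latter class, the order $1/r$ is best possible. With arbitrary strongly projectable edges the situation is different. On explicit graphs with $n$ nodes, a single edge-projection cut gives the stability number, while level $r$ overestimates it by a factor $\Omega(n^{1/8}r^{-9/2})$.

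**Keywords** maximum stable set problem · edge-projection · rank inequalities · Lasserre hierarchy · integrality gap

## 1 Introduction

This paper asks whether semidefinite programming can match the cutting planes obtained by edge-projection. Let $G=(V,E)$ be a graph with $n$ nodes. A set of pairwise non-adjacent nodes is called stable. We write $\alpha(G)$ for the largest size of a stable set, $P_{STAB}(G)$ for the convex hull of the incidence vectors of the stable sets, and $x(W):=\sum_{v\in W}x_v$. Computing $\alpha(G)$ is $\mathcal{NP}$-hard, and exact solvers depend on good upper bounds.

One source of bounds is the edge-projection of Mannino and Sassano (1996), which specializes a reduction of Lovász and Plummer (1986). Rossi and Smriglio (2001) turned it into a separation heuristic for rank inequalities. Rebennack et al. (2011) extended it to general coefficients, studied when it yields facets, and found it to be one of the two most useful routines of their Branch & Cut solver. Related procedures are due to Xavier and Campêlo (2011) and Corrêa et al. (2018), and Coniglio and Gualandi (2022) optimize over all rank inequalities with a small right hand side. Since the edge-projection routines are heuristics, experiments do not tell what all of their cuts could achieve together.

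A second source is the theta body, together with the hierarchy of Lasserre (2001) that refines it. The theta body satisfies all clique inequalities, although these are hard to separate, and one may hope for a similar statement about edge-projection. Earlier results concern exactness. Stretching a node, an operation that one edge-projection undoes, can raise the Lovász–Schrijver semidefinite rank (Lipták and Tunçel 2003), and repeated stretching can raise it to $n/3$ (Au and Tunçel 2025). The closest approximation result we know is that of Mastrolilli (2020), who shows that a fixed Lasserre level approximates a fixed number of Chvátal–Gomory rounds for packing problems. An edge-projection cut, however, may depend on a linear number of nested steps.

We show that the answer depends on the type of projection.

First, for *one-sided* projections, level $r$ loses at most a factor $1+1/r$, regardless of the graph, the coefficients and the number of projections, if the inequality being lifted is valid for the theta body (Theorem 1). Hence, for each fixed $\varepsilon>0$, one semidefinite program of polynomial size gives a bound that is at most $1+\varepsilon$ times the bound of all these cuts together. The order $1/r$ cannot be improved for this class (Theorem 2).

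Second, if all strongly projectable edges are admitted, then a single cut can beat level $r$ by a factor $\Omega(n^{1/8}r^{-9/2})$ (Theorem 3). Larger Lasserre gaps are known for graphs built from random constraint systems (Tulsiani 2009), and unbounded gaps are known for a polynomially solvable scheduling problem (Kurpisz et al. 2017). The point here is that edge-projection closes the gap completely.

Section 2 recalls the two methods. Section 3 treats one-sided projections and Section 4 general ones. Section 5 contains conclusions.

## 2 Cuts and Relaxations

### 2.1 Edge-Projection

Let $\Gamma(u)$ be the neighborhood of $u$. For an edge $e=uv$, put

$$K:=\{u,v\}\cup(\Gamma(u)\cap\Gamma(v)),\qquad A:=\Gamma(u)\setminus K,\qquad B:=\Gamma(v)\setminus K.$$

The *projection* $G|e$ is obtained by removing $K$ and joining every node of $A$ to every node of $B$. The new edges are called *false edges*. Rossi and Smriglio (2001) characterize the *strongly projectable* edges as those that are not the central edge of an induced diamond, bull or double fork. In our notation, these three conditions read as follows.

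- (P1) $K$ is a clique.
- (P2) Every node of $K$ is adjacent to an endnode of every false edge.
- (P3) No stable set has two nodes in $A$ and two nodes in $B$.

**Lemma 1** (Mannino and Sassano 1996) *If $e$ is strongly projectable, then $\alpha(G)=\alpha(G|e)+1$.*

**Definition 1** A *projection sequence* is a sequence of graphs $G=G_0,\dots,G_k$ with node sets $V_0,\dots,V_k$. In step $t$, any set of edges is deleted from $G_{t-1}$, and a strongly projectable edge of the resulting graph $G'_t$ is projected to give $G_t$. We put $K_t:=V_{t-1}\setminus V_t$. The step is *one-sided* if some clique $Q_t$ of $G'_t$ contains an endnode of each of its false edges. The sequence is one-sided if all its steps are.

Strongly projectable edges are rare in benchmark graphs. Rossi and Smriglio (2001) and Rebennack et al. (2011) therefore create them by deleting edges at $u$ until $\Gamma(u)\setminus\{v\}$ is a clique. Every such step is one-sided, with $Q_t=A$.

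**Definition 2** Let $\sum_{v\in V_k}a_vx_v\le b$, with $a\ge0$, be valid for $P_{STAB}(G_k)$. We call it the *terminal inequality*. For $t=k,\dots,1$, choose $\lambda_t\ge0$ at least as large as the coefficient of every endnode of a false edge of step $t$, and set $a_v:=\lambda_t$ for $v\in K_t$. The *anti-projected inequality* is

$$\sum_{v\in V}a_vx_v\le b+\sum_{t=1}^k\lambda_t. \tag{1}$$

Inequality (1) is valid for $P_{STAB}(G)$ by Rebennack et al. (2011, Proposition 2). They take the smallest admissible $\lambda_t$; a larger value adds a multiple of a clique inequality. The rank inequalities of Rossi and Smriglio have $\lambda_t=1$.

### 2.2 The Lasserre Hierarchy

A real function on the stable sets of $G$ has *degree at most $d$* if it is given by a polynomial of degree at most $d$ in the incidence vector. The monomials $x_T:=\prod_{v\in T}x_v$, with $T$ stable and $|T|\le d$, form a basis of these functions.

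A *pseudo-expectation of level $r$* is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $2r$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le r$. The set of the vectors $(\tilde{\mathbb E}x_v)_{v\in V}$ is the Lasserre relaxation $LAS_r(G)$.

The following facts can be found in Laurent (2003) and Gouveia et al. (2010). The sets $LAS_r(G)$ decrease with $r$, contain $P_{STAB}(G)$, and have semidefinite descriptions of size $n^{O(r)}$. The set $LAS_1(G)$ is the theta body and satisfies all clique inequalities, while $LAS_2(G)$ also satisfies all odd-cycle inequalities. For $r\ge\alpha(G)$ we have $LAS_r(G)=P_{STAB}(G)$.

**Lemma 2** *(a) If $\tilde{\mathbb E}$ has level $r$ and $f$ is a 0/1-valued function of degree at most $r$, then $0\le\tilde{\mathbb E}f\le1$.*

*(b) Let $\pi$ map the stable sets of $G$ to incidence vectors of stable sets of $H$, with coordinates of degree at most $d$. If $\tilde{\mathbb E}$ has level $ds$ on $G$, then $\tilde{\mathbb E}\pi\in LAS_s(H)$.*

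*Proof* For (a), use $f=f^2$ and $1-f=(1-f)^2$. For (b), the functional $f\mapsto\tilde{\mathbb E}(f\circ\pi)$ is a pseudo-expectation of level $s$ on $H$. ∎

## 3 One-Sided Projections

### 3.1 Approximation of All Cuts

**Theorem 1** *Let $r,s\ge1$. Suppose that (1) comes from a one-sided sequence and that its terminal inequality is valid for $LAS_s(G_k)$. Then every $x^*\in LAS_{rs}(G)$ satisfies*

$$\sum_{v\in V}a_vx^*_v\le b+\Big(1+\frac1r\Big)\sum_{t=1}^k\lambda_t .$$

The idea is to follow a stable set along the sequence. A node of $Q_t$ survives step $t$ only by absorbing a node of $K_t$. Survival may have high degree, so we let the value of a node decrease linearly with the number of nodes it has absorbed. The value reaches zero before the degree exceeds $r$.

*Proof* Let $\tilde{\mathbb E}$ be a pseudo-expectation of level $rs$ that gives $x^*$. We may assume that every node of $Q_t$ is an endnode of a false edge of step $t$. Then $Q_t\subseteq V_t$, and $a_q\le\lambda_t$ for $q\in Q_t$. We write $[\,\cdot\,]$ for the indicator of a statement.

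*First step.* For a stable set $S$ of $G$ and $v\in V_t$, we define a size $\sigma^t_v\in\{1,2,\dots,\infty\}$. Let $\sigma^0_v:=1$ if $v\in S$, and $\sigma^0_v:=\infty$ otherwise. With $\sigma^t(W):=\min_{v\in W}\sigma^t_v$ and $\min\emptyset:=\infty$, put

$$\sigma^t_v:=\begin{cases}\sigma^{t-1}_v+\sigma^{t-1}(K_t)&\text{if } v\in Q_t,\\ \sigma^{t-1}_v&\text{if } v\in V_t\setminus Q_t.\end{cases}$$

We claim that $S_t:=\{v\in V_t:\sigma^t_v<\infty\}$ is stable in $G_t$. By induction, $S_{t-1}$ is stable in $G'_t$. Since $S_t\subseteq S_{t-1}$, the set $S_t$ can only contain a false edge $qw$, say with $q\in Q_t$. In that case $\sigma^t_q$ is finite, so $S_{t-1}$ contains a node of $K_t$. By (P2), this node is adjacent to $q$ or $w$ in $G'_t$, a contradiction.

*Second step.* For finite $i$, the function $[\sigma^t_v=i]$ of $S$ has degree at most $i$. This is clear for $t=0$. If $W$ is a clique of $G_{t-1}$, then at most one of its nodes has finite size, so

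$$[\sigma^{t-1}(W)=i]=\sum_{v\in W}[\sigma^{t-1}_v=i]$$

has degree at most $i$ by induction. For $q\in Q_t$, the claim now follows from

$$[\sigma^t_q=i]=\sum_{j=1}^{i-1}[\sigma^{t-1}_q=j]\,[\sigma^{t-1}(K_t)=i-j].$$

*Third step.* Define

$$\psi(i):=\max\{r+1-i,0\}=\sum_{d=1}^r[i\le d],\qquad \Phi_t:=\sum_{v\in V_t}a_v\psi(\sigma^t_v).$$

Then $\tilde{\mathbb E}\Phi_0=r\sum_va_vx^*_v$. For each $d\le r$, the set $\{v\in V_k:\sigma^k_v\le d\}$ is stable in $G_k$, and its incidence vector has coordinates of degree at most $r$. Lemma 2(b) therefore gives $\tilde{\mathbb E}\Phi_k\le rb$.

Fix $t$, and write $i:=\sigma^{t-1}(K_t)$, $j:=\sigma^{t-1}(Q_t)$ and $\Delta_q:=\psi(\sigma^{t-1}_q)-\psi(\sigma^t_q)$. We have

$$\Phi_{t-1}-\Phi_t=\lambda_t\psi(i)+\sum_{q\in Q_t}a_q\Delta_q .$$

Each $\Delta_q$ is a sum of the functions $[\sigma^{t-1}_q\le d]-[\sigma^t_q\le d]$, which are 0/1-valued and have degree at most $r$. Hence $\tilde{\mathbb E}\Delta_q\ge0$. As $Q_t$ is a clique, $\sum_q\Delta_q=\psi(j)-\psi(i+j)$. Using $a_q\le\lambda_t$, we get

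$$\tilde{\mathbb E}(\Phi_{t-1}-\Phi_t)\le\lambda_t\,\tilde{\mathbb E}\big(\psi(i)+\psi(j)-\psi(i+j)\big).$$

Among the integers $d=0,\dots,r$, exactly $\psi(i)$ satisfy $i\le d$, exactly $\psi(j)$ satisfy $j\le r-d$, and exactly $\psi(i+j)$ satisfy both. Thus

$$\psi(i)+\psi(j)-\psi(i+j)=\sum_{d=0}^r[\,i\le d\ \text{ or }\ j\le r-d\,].$$

Each summand is 0/1-valued and has degree at most $d+(r-d)=r$. Lemma 2(a) yields $\tilde{\mathbb E}(\Phi_{t-1}-\Phi_t)\le(r+1)\lambda_t$. Summing over $t$ and dividing by $r$ completes the proof. ∎

Let $P_s(G)$ be the set of all $x\ge0$ that satisfy every inequality (1) covered by Theorem 1 for the given $s$, where $k=0$ is allowed. For $s\ge2$, this set satisfies the clique inequalities, the odd-hole inequalities and their one-sided anti-projections. It also satisfies all local cuts supported on at most $s$ nodes.

The mod-$k$ cuts used by Rebennack et al. (2011) are Chvátal–Gomory cuts, and these can be added by the argument of Mastrolilli (2020). Let $P_s^{(p)}(G)$ be the result of applying $p\ge0$ rounds of all Chvátal–Gomory cuts to $P_s(G)$.

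**Corollary 1** *For all node weights $c\ge0$,*

$$\max\{c^\top x:x\in LAS_{rs}(G)\}\le\Big(1+\frac1r\Big)^{p+1}\max\{c^\top x:x\in P_s^{(p)}(G)\}.$$

*Proof* Let $x\in LAS_{rs}(G)$ and $\gamma:=r/(r+1)$. We show that $\gamma^{p+1}x\in P^{(p)}_s(G)$. For $p=0$ this follows from Theorem 1.

For $p\ge1$, consider a cut $w^\top x\le\lfloor\delta\rfloor$, where $w$ is integral and $w^\top x\le\delta$ is valid for $P_s^{(p-1)}(G)$. This set is down-closed in the non-negative orthant. It therefore suffices to consider $w\ge0$, and the next closure is down-closed again. If $\lfloor\delta\rfloor\le r$, then the support of $w$ has stability number at most $r$, so $x$ itself satisfies the cut. Otherwise, $\gamma^{p+1}w^\top x\le\gamma\delta\le\lfloor\delta\rfloor$ by induction. ∎

### 3.2 The Order of the Error

**Theorem 2** *For every $r\ge1$, there are a graph $G$ and a one-sided sequence with a terminal inequality valid for $LAS_1(G_k)$, such that some point of $LAS_r(G)$ violates (1) by a factor of at least $1+1/(520r)$. If the terminal inequality is required to be a clique inequality, the same holds with the factor $1+1/(585r^2)$.*

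A node is *universal* if it is adjacent to all other nodes. Universal nodes give a convenient way to perform one-sided steps.

**Lemma 3** *Let $u,v$ be universal, and let $K,Q,B$ be disjoint sets of other nodes. Suppose that $K$ and $Q$ are cliques and that no stable set meets all three sets. Then there is a one-sided step that removes $K\cup\{u,v\}$, joins $Q$ to $B$, and changes nothing else.*

*Proof* Delete edges at $u$ and $v$ until $\Gamma(u)=K\cup Q\cup\{v\}$ and $\Gamma(v)=K\cup B\cup\{u\}$. The assumptions give (P1)–(P3) for $uv$, and $Q$ meets all false edges. ∎

We also use the standard lower bound for parity equations. Here the cube $\{0,1\}^N$ is regarded as the family of stable sets of a graph without edges.

**Lemma 4** (Grigoriev 2001; Schoenebeck 2008) *Consider linear equations over $\mathbb F_2$ with at most $2d$ variables each. Suppose that $0=1$ cannot be derived by repeatedly adding two equations, if every derived equation must have at most $2d$ variables. Then some pseudo-expectation of level $d$ on the cube gives the value 1 to the indicator of every equation.*

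*Proof of Theorem 2* Let $F$ be a graph with $f$ edges and girth greater than $8r$, and let $\ell:=16r+1$. For each edge $e=ii'$ of $F$ and $\tau=1,\dots,\ell$, consider the equation

$$y_{e,\tau}=y_{e,\tau-1}+z_{i,\tau}+z_{i',\tau} \tag{2}$$

over $\mathbb F_2$, where $y_{e,0}:=0$ and $y_{e,\ell}:=1$ are constants.

We use the conflict graph of Feige et al. (1996), with repeated equations. For each $e=ii'$, each $\tau$ and each $\xi=(\xi_i,\xi_{i'})\in\mathbb F_2^2$, take a set $C(e,\tau,\xi)$ that has one node for each assignment to the variables of (2) satisfying this equation. For $\tau=1$, only $\xi=0$ is used. Two nodes are adjacent if they give different values to some variable. This defines $M:=(4\ell-3)f$ cliques. The graph $G$ is obtained by adding two universal nodes for each application of Lemma 3 below.

*First step.* We show that $x(V)=M$ for some $x\in LAS_r(G)$. A derived equation is the sum of the equations (2) over all $\tau$ and $e\in D_\tau$, for certain edge sets $D_1,\dots,D_\ell$. Call $\tau$ *clean* if no variable $z_{i,\tau}$ occurs in it, that is, if all degrees of $D_\tau$ are even.

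Suppose that the equation has at most $8r$ variables. For clean $\tau,\tau'$, each edge of the symmetric difference $D_\tau\triangle D_{\tau'}$ contributes a $y$-variable. This symmetric difference thus has even degrees and fewer edges than the girth, so it is empty.

It follows by induction along a derivation that $D_\tau=\emptyset$ for all clean $\tau$. Indeed, this holds for the equations (2). When two equations are added, some index is clean for both, because $\ell>16r$. The sum has an empty edge set at this index, and hence at all its clean indices.

In particular, the only derivable equation without variables is $0=0$. Apply Lemma 4 with $d=4r$. Then apply Lemma 2(b) to the map of degree at most 4 that sends an assignment to the set of non-universal nodes agreeing with it. Each of the $M$ cliques receives total value 1.

*Second step.* We construct the sequence. A node of $C(e,\tau,\xi)$ is *consistent* if it has $y_{e,\tau-1}=\xi_i+\xi_{i'}$. Its *state* is then $\xi+(z_{i,\tau},z_{i',\tau})$, and the two entries of the state add up to $y_{e,\tau}$. Let $L(e,\tau)$ be the set of consistent nodes belonging to $e$ and $\tau$, and let $L_\xi(e,\tau)$ consist of those with state $\xi$. We maintain the following property.

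(I$_\tau$) Each $L(e,\tau)$ is a clique. Nodes of $L(e,\tau)$ and $L(e',\tau)$ are adjacent whenever their states differ at a common endnode of $e$ and $e'$.

Property (I$_1$) holds in $G$. In round $\tau=2,\dots,\ell$, we apply Lemma 3 once for every pair $(e,\xi)$, with the following sets:

- $K$ consists of $L_\xi(e,\tau-1)$ and the inconsistent nodes of $C(e,\tau,\xi)$;
- $Q$ consists of the consistent nodes of $C(e,\tau,\xi)$;
- $B$ consists of the remaining nodes outside $K\cup Q\cup\{u,v\}$ that are currently adjacent to all of $L_\xi(e,\tau-1)$.

The two parts of $K$ disagree on $y_{e,\tau-1}$, so $K$ is a clique. Its first part is completely joined to $B$ and its second part to $Q$. Hence Lemma 3 applies.

To verify (I$_\tau$), take consistent nodes $q\in C(e,\tau,\xi)$ and $q'\in C(e',\tau,\xi')$, and a common endnode $i$ of $e$ and $e'$. If $\xi_i\ne\xi'_i$, then $L_\xi(e,\tau-1)$ and $L_{\xi'}(e',\tau-1)$ are completely joined. The earlier of the two steps, say the one for $(e,\xi)$, joins $q$ to all of $L_{\xi'}(e',\tau-1)$. The later one then joins $q'$ to $q$. For $e=e'$, this also shows that $L(e,\tau)$ is a clique. If $\xi_i=\xi'_i$ but the states differ at $i$, then $q$ and $q'$ disagree on $z_{i,\tau}$ and are adjacent already.

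After these $M-f$ steps, only the sets $L(e,\ell)$ are left of the $M$ cliques. As $y_{e,\ell}=1$, the set $L(e,\ell)$ splits into $W(e,i)$ and $W(e,i')$, according to the endnode at which the state is 1.

*Third step.* Let $F$ be 6-regular with least adjacency eigenvalue at least $-2\sqrt5$. Such graphs exist with arbitrarily large girth (Lubotzky et al. 1988). On the stable sets of the final graph $G_k$, define

$$h_e:=x(L(e,\ell)),\qquad g_{e,i}:=x(W(e,i))-x(W(e,i'))=-g_{e,i'}.$$

By (I$_\ell$), we have $g_{e,i}\,g_{e',i}=h_eh_{e'}$ for all edges $e,e'$ at $i$, and $g_{e,i}^2=h_e$. Let $\tilde{\mathbb E}$ have level 1 on $G_k$, and put $X:=\sum_e\tilde{\mathbb E}h_e$. The graph $F$ has $f/3$ nodes, and its oriented incidence matrix has squared norm at most $6+2\sqrt5$. Hence

$$\frac{(2X)^2}{f/3}\le\sum_i\tilde{\mathbb E}\Big(\sum_{e\ni i}h_e\Big)^2=\sum_i\tilde{\mathbb E}\Big(\sum_{e\ni i}g_{e,i}\Big)^2\le(6+2\sqrt5)X .$$

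So $x(V_k)\le7f/8$ is valid for $LAS_1(G_k)$. With all $\lambda_t=1$, its anti-projection is $x(V)\le M-f/8$. Since $f/(8M)=1/(8(64r+1))\ge1/(520r)$, the first statement follows.

For the second statement, let $F$ be the cycle on $\mathbb Z_f$ with $f=8r+1$. The sets $W_i:=W(\{i,i+1\},i)$ form a cyclic sequence of cliques in which consecutive members are completely joined. Lemma 3 with $K=W_1\cup W_2$, $Q=W_0$ and $B=W_3$ shortens this sequence by two, so $(f-3)/2$ steps turn it into one clique. The same applies to the sets $W(\{i,i+1\},i+1)$. One more step, with $Q=B=\emptyset$, removes one of the two cliques. The inequality of the other is anti-projected to $x(V)\le M-1$, where $M=(64r+1)(8r+1)\le585r^2$. ∎

## 4 General Projections

Condition (P3) does not require $A$ or $B$ to be a clique. We now show that this freedom takes edge-projection far beyond every fixed level of the hierarchy.

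### 4.1 The Graphs

Let $m\ge2$. The *core* has the nodes $(h,i,j)$ with $1\le h,i\le m$ and $1\le j\le m^2$. We call $h$ the *block*, $i$ the *row* and $j$ the *column*. Two core nodes are adjacent if

- they have the same block, different rows and different columns, or
- they have different blocks and the same column.

For every $h$ and every $i<m$, add two adjacent nodes $u_{hi}$ and $v_{hi}$. Join $u_{hi}$ to row $i$ of block $h$, and join $v_{hi}$ to the rows $i+1,\dots,m$ of block $h$. The resulting graph $H_m$ has $n=m^4+2m(m-1)$ nodes.

**Theorem 3** *We have $\alpha(H_m)=2m^2-m$, and $x(V)\le\alpha(H_m)$ is the anti-projection of a clique inequality along a projection sequence. For every $r\ge1$,*

$$\max\{x(V):x\in LAS_r(H_m)\}\ \ge\ 10^{-5}\,n^{1/8}\,r^{-9/2}\,\alpha(H_m). \tag{3}$$

In particular, level $\Omega(n^{1/36})$ is needed to satisfy this one cut up to any constant factor.

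*Proof of the first statement* Within a block, a stable set lies in one row or in one column. For the edge $u_{hi}v_{hi}$, the set $K$ consists of the two endnodes, so (P1) and (P2) hold. The set $A$ is row $i$ of block $h$, and $B$ consists of the later rows. A stable set with two nodes in $A$ misses $B$, which gives (P3). Adding core edges preserves these properties. We can therefore project all $m(m-1)$ edges in turn.

Afterwards, the nodes of each column form a clique, and each row of a block is still stable. The stability number is thus $m^2$, and Lemma 1 gives $\alpha(H_m)=2m^2-m$. Finally, delete all edges between different columns, and remove all columns but one by projecting an edge in each. With all $\lambda_t=1$, the clique inequality of the last column is anti-projected to $x(V)\le2m^2-m$. ∎

The rest of this section proves (3). We may assume $m\ge25r^2$, since otherwise the factor in (3) is less than 1. By Lemma 2(b), it suffices to construct a pseudo-expectation on the core.

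### 4.2 A Random Set

Put

$$\theta_0:=10^{-4}m^{-1/2}r^{-9/2},\qquad\theta_1:=10^{-3}r^{-3},\qquad\varepsilon:=r^2/m .$$

Note that $\theta_0\le\theta_1\le1/2$. Each block independently chooses a mode, a line and a density $\theta$ according to Table 1. It then selects each node of its line independently with probability $\theta$.

**Table 1** The distribution of one block

| Mode | Probability | Line | Density $\theta$ |
|---|---|---|---|
| light row | $1/4$ | uniform row | $\theta_0$ |
| heavy row | $\varepsilon$ | uniform row | uniform in $[0,\theta_1]$ |
| column | $1/4$ | uniform column | uniform in $[0,1]$ |
| empty | $1/2-\varepsilon\ge1/4$ | none | – |

Let $\mathbb E$ denote expectation for this experiment. The selected set is stable within each block, but different blocks may use the same column. We define

$$\tilde{\mathbb E}x_T:=\mathbb Ex_T\qquad\text{for all stable sets }T\text{ with }|T|\le2r. \tag{4}$$

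The light rows supply the objective value. The other modes serve to make (4) non-negative on squares. They exploit the fact that a polynomial of low degree cannot vary quickly near the end of an interval, which also underlies the lower bounds of Lee et al. (2016) and Potechin (2020).

We introduce auxiliary variables $y_{hi}$. In the experiment, $y_{hi}=\theta$ if block $h$ is in one of the two row modes with row $i$, and $y_{hi}=0$ otherwise. Let $\mathcal P$ be the span of the formal monomials in $x$ and $y$ that have total degree at most $r$ and whose $x$-part is $x_T$ for a stable set $T$. Put $\|g\|^2:=\mathbb Eg^2$. Three families of linear maps $\mathcal P\to\mathcal P$ are defined on monomials as follows.

- If the monomial has exactly one variable $x_{hij}$ in column $j$ of block $h$, then $\rho_{hj}$ replaces this variable by $y_{hi}$. Otherwise, $\rho_{hj}$ gives 0.
- If the entire factor belonging to block $h$ is $x_T$, for a non-empty subset $T$ of column $j$, then $\kappa_{hj}$ replaces this factor by the number $1/(4m^2(|T|+1))$. Otherwise, $\kappa_{hj}$ gives 0.
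- $Z_h$ sets all variables of block $h$ to zero.

**Lemma 5** *If $\varphi\in\mathcal P$ involves only block $h$, then*

$$\sum_j\Big(10m(\mathbb E\rho_{hj}\varphi)^2+11r\,\mathbb E(\rho_{hj}\varphi)^2+5m(\kappa_{hj}\varphi)^2\Big)\le\frac{\operatorname{Var}\varphi}{2r}. \tag{5}$$

*Proof* Both sides are unchanged when a constant is added, so let $\varphi$ have constant term zero. Then $\varphi$ vanishes in the empty mode. With $N:=\mathbb E\varphi^2$, the Cauchy–Schwarz inequality gives $(\mathbb E\varphi)^2\le3N/4$. It thus suffices to bound the left hand side of (5) by $N/(8r)$.

*First step.* The number $\kappa_{hj}\varphi$ is the expectation of $\varphi$ times the indicator that the block is in column mode with column $j$. These events are disjoint and have probability $1/(4m^2)$. Hence

$$5m\sum_j(\kappa_{hj}\varphi)^2\le\frac{5N}{4m}\le0.05\,\frac Nr. \tag{6}$$

*Second step.* In a row mode with row $i$ and density $\theta$, the polynomial $\varphi$ becomes a multilinear polynomial $\varphi_{i,\theta}$ of degree at most $r$ in the independent variables $x_{hij}$. Moreover, $\rho_{hj}\varphi$ becomes $\theta\,\partial_j\varphi_{i,\theta}$, where $\partial_j$ is the derivative with respect to $x_{hij}$. Let $\mathbb E_\theta$ denote expectation over these variables. Expansion in the orthonormal products of the functions $(x_{hij}-\theta)/\sqrt{\theta(1-\theta)}$ gives

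$$\begin{aligned}\theta(1-\theta)\sum_j\mathbb E_\theta(\partial_j\varphi_{i,\theta})^2&\le r\,\mathbb E_\theta\varphi_{i,\theta}^2,\\ \theta(1-\theta)\sum_j(\mathbb E_\theta\partial_j\varphi_{i,\theta})^2&\le\mathbb E_\theta\varphi_{i,\theta}^2.\end{aligned} \tag{7}$$

In the row modes $\theta\le\theta_1\le1/2$, and in the other modes $\rho_{hj}\varphi$ vanishes. The first inequality of (7) thus implies

$$11r\sum_j\mathbb E(\rho_{hj}\varphi)^2\le22r^2\theta_1N=0.022\,\frac Nr. \tag{8}$$

*Third step.* Every polynomial $q$ of degree at most $r$ satisfies

$$\max_{[0,1]}|q'|^2\le512\,r^8\int_0^1t\,q(t)^2\,dt. \tag{9}$$

To see this, let $R:=\max_{[0,1]}|q|$. Markov's inequality for polynomials gives $|q'|\le2r^2R$ on $[0,1]$. So $|q|\ge R/2$ on a subinterval of length $1/(4r^2)$, and the integral is at least $R^2/(128r^4)$.

Define

$$p_j(\theta):=\frac1m\sum_i\mathbb E_\theta\partial_j\varphi_{i,\theta},\qquad I_j:=\int_0^1t\,p_j(\theta_1t)^2\,dt .$$

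Then $p_j$ is a polynomial of degree less than $r$, and

$$\mathbb E\rho_{hj}\varphi=\frac{\theta_0}4p_j(0)+\frac{\theta_0}4\big(p_j(\theta_0)-p_j(0)\big)+\varepsilon\theta_1\int_0^1t\,p_j(\theta_1t)\,dt. \tag{10}$$

The column mode controls the first term. Let $q_j(\theta)$ be the conditional expectation of $\varphi$ given column $j$ and density $\theta$. It is a polynomial of degree at most $r$, and $\sum_j\int_0^1q_j^2\le4m^2N$. Both $q_j'(0)$ and $m\,p_j(0)$ equal the sum over $i$ of the coefficients of the monomials $x_{hij}$ in $\varphi$. By (9),

$$\sum_jp_j(0)^2\le2048\,r^8N.$$

The heavy rows control the other two terms. Averaging the second inequality of (7) over this mode gives $\sum_jI_j\le2N/(\varepsilon\theta_1)$. Applying (9) to $t\mapsto p_j(\theta_1t)$, we obtain

$$\sum_j\big(p_j(\theta_0)-p_j(0)\big)^2\le\frac{1024\,r^8\theta_0^2}{\varepsilon\theta_1^3}N .$$

By Cauchy–Schwarz, the squares of the last terms of (10) add up to at most $(\varepsilon\theta_1)^2\sum_jI_j/2\le\varepsilon\theta_1N$. Altogether,

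$$\begin{aligned}10m\sum_j(\mathbb E\rho_{hj}\varphi)^2&\le30mN\Big(128r^8\theta_0^2+\frac{64r^8\theta_0^4}{\varepsilon\theta_1^3}+\varepsilon\theta_1\Big)\\&=\frac{30N}r\Big(128\cdot10^{-8}+\frac{64\cdot10^{-7}}{r^2}+10^{-3}\Big)\le0.031\,\frac Nr.\end{aligned}$$

Adding (6) and (8) gives at most $0.103\,N/r\le N/(8r)$. ∎

Put $\rho_j:=\sum_h\rho_{hj}$, and let $\mathcal O_j$ be the following list of maps, where $h$ and $h'\ne h$ range over the blocks:

$$\rho_j,\qquad\rho_{hj},\qquad\sqrt m\,\kappa_{hj},\qquad\frac1{\sqrt m}Z_h\rho_j,\qquad Z_{h'}\kappa_{hj}.$$

**Lemma 6** *Every $g\in\mathcal P$ satisfies $\displaystyle\sum_j\sum_{C\in\mathcal O_j}\|Cg\|^2\le\frac12\|g\|^2$.*

*Proof* Let $\mathbb E_h$ average over block $h$ only. We use the Efron–Stein decomposition with respect to the independent blocks; see O'Donnell (2014, Section 8.3). It writes a function as an orthogonal sum of components indexed by sets $U$ of blocks, and $1-\mathbb E_h$ keeps exactly the components with $h\in U$. For elements of $\mathcal P$, only sets with $|U|\le r$ occur. Consequently, for $g,g_1,\dots,g_m\in\mathcal P$,

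$$\sum_h\|g-\mathbb E_hg\|^2\le r\|g\|^2,\qquad\Big\|\sum_h(g_h-\mathbb E_hg_h)\Big\|^2\le r\sum_h\|g_h\|^2. \tag{11}$$

The second inequality, with $g_h=\rho_{hj}g$, gives

$$\|\rho_jg\|^2\le2m\sum_h\|\mathbb E_h\rho_{hj}g\|^2+2r\sum_h\|\rho_{hj}g\|^2 .$$

Because of the empty mode, $\|Z_hg'\|^2\le4\|g'\|^2$ for all $g'\in\mathcal P$. Therefore

$$\begin{aligned}\sum_{C\in\mathcal O_j}\|Cg\|^2&\le5\|\rho_jg\|^2+\sum_h\big(\|\rho_{hj}g\|^2+5m\|\kappa_{hj}g\|^2\big)\\&\le\sum_h\big(10m\|\mathbb E_h\rho_{hj}g\|^2+11r\|\rho_{hj}g\|^2+5m\|\kappa_{hj}g\|^2\big).\end{aligned}$$

Sum over $j$. For each $h$, fix the outcome of the other blocks, apply Lemma 5, and average. This bounds the total by $\frac1{2r}\sum_h\|g-\mathbb E_hg\|^2$, which is at most $\frac12\|g\|^2$ by (11). ∎

### 4.3 Removing the Conflicts

*Proof of (3)* We impose the edges between blocks one column at a time. Two monomials $\mu,\mu'\in\mathcal P$ *clash in column $j$* if they contain $x$-variables of column $j$ from different blocks. For $j=0,\dots,m^2$, define a bilinear form $\beta_j$ on $\mathcal P$ by

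$$\beta_j(\mu,\mu'):=\begin{cases}0&\text{if }\mu,\mu'\text{ clash in one of the columns }1,\dots,j,\\ \mathbb E(\mu\mu')&\text{otherwise.}\end{cases}$$

Then $\beta_0(g,g)=\|g\|^2$. The experiment never selects two adjacent nodes of one block. Hence $\tilde{\mathbb E}f^2=\beta_{m^2}(f,f)$ for every $f\in\mathcal P$ that involves only $x$-variables.

We claim that, with $\beta:=\beta_{j-1}$,

$$\begin{aligned}\beta(g,g')-\beta_j(g,g')=\sum_{h\ne h'}\Big(&\beta(\rho_{hj}g,\ \rho_{h'j}g')+\beta(\kappa_{hj}g,\ Z_h\rho_{h'j}g')\\&+\beta(Z_{h'}\rho_{hj}g,\ \kappa_{h'j}g')+\beta(Z_{h'}\kappa_{hj}g,\ Z_h\kappa_{h'j}g')\Big).\end{aligned} \tag{12}$$

It suffices to check this for monomials $\mu,\mu'$. Each of them uses column $j$ in at most one block. Both sides of (12) vanish unless $\mu$ uses it in a block $h$ and $\mu'$ in a block $h'\ne h$, and then only this pair $(h,h')$ contributes. When the maps in (12) do not give zero, they leave the $x$-variables of the other columns unchanged. So both sides also vanish if there is a clash in an earlier column.

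In the remaining case, the left hand side is $\mathbb E(\mu\mu')$, which is a product over the blocks. Let $\mu_h,\mu'_h$ be the factors belonging to block $h$. As $\mu'_h$ has no $x$-variable of column $j$, we have

$$\mathbb E(\mu_h\mu'_h)=\mathbb E\big((\rho_{hj}\mu_h)\,\mu'_h\big)+(\kappa_{hj}\mu_h)(Z_h\mu'_h).$$

Indeed, the first term is the contribution of the row modes. There, a product of two distinct variables of column $j$ vanishes, while a single variable $x_{hij}$ has conditional mean $y_{hi}$ and is conditionally independent of the other factors. The second term is the contribution of the column mode. It is non-zero only if column $j$ is chosen, $\mu_h=x_T$ for a subset $T$ of this column, and $\mu'_h=1$. In that case it equals $\frac1{4m^2}\int_0^1\theta^{|T|}d\theta$. Multiplying by the symmetric identity for block $h'$ gives the four terms of (12).

The first terms of (12) add up to

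$$\beta(\rho_jg,\rho_jg')-\sum_h\beta(\rho_{hj}g,\rho_{hj}g').$$

Since $Z_h\rho_{hj}=0$, the second terms add up to

$$\sum_h\beta\Big(\sqrt m\,\kappa_{hj}g,\ \frac1{\sqrt m}Z_h\rho_jg'\Big),$$

and the third terms are symmetric to these. Thus the right hand side of (12) is a sum of terms $\pm\beta_{j-1}(Cg,C'g')$, in which both $C$ and $C'$ run through the list $\mathcal O_j$ exactly once.

We now prove by induction on $j$ that

$$|\beta_j(g,g')-\beta_0(g,g')|\le\|g\|\,\|g'\|\qquad\text{for all }g,g'\in\mathcal P. \tag{13}$$

This is trivial for $j=0$. If (13) holds for all indices $l<j$, then $|\beta_l(g,g')|\le2\|g\|\|g'\|$ on $\mathcal P$ for these $l$. Sum (12) over the columns $1,\dots,j$. The Cauchy–Schwarz inequality and Lemma 6 give

$$|\beta_j(g,g')-\beta_0(g,g')|\le2\Big(\sum_{l\le j}\sum_{C\in\mathcal O_l}\|Cg\|^2\Big)^{1/2}\Big(\sum_{l\le j}\sum_{C\in\mathcal O_l}\|Cg'\|^2\Big)^{1/2}\le\|g\|\,\|g'\|.$$

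Taking $j=m^2$ and $g=g'=f$ in (13) yields $\tilde{\mathbb E}f^2\ge0$. Hence (4) is a pseudo-expectation of level $r$. The light rows alone give

$$\tilde{\mathbb E}\,x(V)\ge\frac{m^3\theta_0}4=\frac{10^{-4}}4\,m^{5/2}r^{-9/2}.$$

Since $\alpha(H_m)\le2m^2$ and $n^{1/8}\le(2m^4)^{1/8}\le1.1\sqrt m$, inequality (3) follows. ∎

## 5 Conclusions

We compared edge-projection cuts of arbitrary depth with the Lasserre hierarchy. The findings are the following:

- One-sided projections, started from inequalities valid for the theta body, improve on level $r$ by at most a factor $1+1/r$. The worst case is $1+\Theta(1/r)$.
- For each fixed accuracy, a fixed level still suffices when odd-hole inequalities, local cuts of bounded support and a bounded number of subsequent rounds of mod-$k$ cuts are added.
- General strongly projectable edges can improve on polynomially many levels by a polynomial factor. Restricting a separation routine to one-sided steps can therefore cost a polynomial factor in the bound, even if it finds every such cut.

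The last result is asymptotic, and we make no claim about graphs of benchmark size. It does suggest testing routines that establish (P3) without reducing one side to a clique.

Two questions remain open. For one-sided sequences that end in a clique inequality, we have only located the worst relative violation between $\Omega(1/r^2)$ and $1/r$. We also do not know whether some other relaxation that is solvable in polynomial time satisfies all general edge-projection cuts up to a constant factor.
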